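# A self-controlling stochastic gradient method and the cost of error certification for optimal control of uniformly elliptic random PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tracking problem for a diffusion equation with a random coefficient on a convex polytope in $\mathbb R^n$, $n\ge2$. The control is deterministic, distributed and unconstrained, and has a positive quadratic cost. The data are bounded, the coefficient lies between known positive constants, and its point values are available at unit cost.

We construct an a posteriori estimator for the distance from a given bounded or piecewise polynomial control to the exact optimal control. With prescribed confidence, it is two-sided up to constant factors and an additive tolerance $tol$, for every law of the coefficient. If the mean $L^1$ modulus of continuity of the coefficient decays algebraically, at a rate that need not be known, its expected work is $tol^{-2-o(1)}$ in every fixed dimension. This condition allows jumps.

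The estimator yields a Stochastic Gradient method that selects its own meshes and stopping time. Under the same condition, its expected work is $tol^{-2-o(1)}$ for $n=2$ and at most $tol^{-n-o(1)}$ in general. Lower bounds show that, for $n\ge3$, checking a control can be cheaper than computing one by a power of $tol$.

**Keywords.** optimization under uncertainty, PDE with random coefficients, stochastic gradient, a posteriori error estimation, complexity

**AMS subject classifications.** 49M41, 65C05, 65N15, 65N30, 65Y20

## 1. Introduction

A control computed for a system with uncertain parameters carries errors from the mesh, from sampling and from stopping the optimizer. A priori estimates balance these errors through the regularity of the random state. For a heterogeneous material this regularity is usually low and rarely known.

Martin, Krumscheid and Nobile [15] analyzed the Stochastic Gradient (SG) method for an elliptic optimal control problem (OCP) of this kind. For states and adjoints in $H^{r+1}$ and a solver of cost $h^{-n\gamma}$, they obtained the work bound $tol^{-2-n\gamma/(r+1)}$. They left open the construction of a *self-controlling* version, in which an error estimator determines the meshes and the amount of sampling.

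Related work follows two lines. The first lowers the complexity by multilevel sampling [16, 6, 5]. It reaches $tol^{-2}$ when the variance of the level differences decays faster than their cost grows, and the exponent deteriorates with the Finite Element (FE) rate otherwise.

The second line concerns error control. The adaptive method of [6] estimates the bias by regression and extrapolation. The trust-region method of [14] uses adaptive sparse grids in a parametrization of the randomness. The stopping rules of [3] are rigorous for strongly convex stochastic optimization with a given gradient oracle. Here an exact oracle is not available, and under ellipticity alone the FE method can converge arbitrarily slowly [4].

We construct the missing estimator and the resulting algorithm. We assume a convex polytope, known ellipticity bounds, bounded data, a positive control cost and unit cost for point evaluations. The results are as follows.

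- **Certification (Theorem 4).** The error of a given control can be estimated, up to constant factors and an additive $tol$, with expected work $\Lambda\,tol^{-2}$ at fixed confidence. The control must be bounded, or dominated as in Section 2.2.
- **Self-controlling SG (Theorem 6).** A control that is $tol$-accurate with fixed confidence is found with expected work $\Lambda\,tol^{-2}H_*^{2-n}$. Here $H_*\gtrsim tol$ is the unknown mesh size needed to represent the optimal control.
- **Lower bounds (Theorem 7).** Both tasks need work of order $tol^{-2}$ on some inputs, and the second needs $tol^{-n}$ on some inputs.

The regularity of the coefficient enters these bounds through $H_*$ and the factor $\Lambda$ defined in (6). An algebraic mean $L^1$ modulus of continuity, of any order, gives $\Lambda=\exp(O((\log\log tol^{-1})^2))$.

The main new step is a rejection scheme that estimates a norm $\|v\|$ from noisy values of $v$. Direct averaging would have to resolve $\|v\|^2$ to accuracy $tol^2$, at cost $tol^{-4}$. Our scheme needs about $tol^{-2}$ values, whatever the dimension of the space containing $v$. Its doubling of inner samples is related to adaptive nested simulation [10].

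The noisy values are produced without solving a PDE, by a construction that draws on several known ideas.

- Random walks for Neumann series go back to von Neumann and Ulam. For general matrices, the cost of classical algorithms is exponential in the degree [1, 18].
- Multilevel frames make the series converge uniformly in the mesh size, as in the quantum algorithm of [9].
- Our samplers resemble the sampling and query access of [8]. Lemma 3 uses resampling on an extended space, as in [2].
- Splitting a walk at its least vertex is the idea behind weak coloring numbers [13].

Section 2 states the problem and Section 3 derives the error indicators. Section 4 constructs the samplers and Section 5 the estimator. Sections 6 and 7 treat SG with fixed and with self-controlled mesh sizes. Section 8 contains the lower bounds.

## 2. Problem setting

Let $(\Gamma,\mathcal F,\mathbb P)$ be a probability space and let $\|\cdot\|$ denote the $L^2$ norm. For $f\in L^2(D)$, let $S_\omega f\in H^1_0(D)$ solve
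$$-\operatorname{div}(a(x,\omega)\nabla y)=f\quad\text{in }D.$$

**Assumption 1.** *The domain $D\subset\mathbb R^n$, $n\ge2$, is a convex polytope, scaled so that $|D|=1$. The coefficient $a$ is jointly measurable, and $0<a_{\min}\le a\le a_{\max}$.*

We use two regularity results. Let $v$ solve the above equation with a coefficient $b$ that takes values in $[a_{\min},a_{\max}]$. By Meyers' theorem [17, 12], there is $\vartheta\in(0,\frac12)$, depending only on $D$ and these bounds, such that $\|\nabla v\|_{L^p}\le C\|f\|$ for $1/p=\frac12-\vartheta$. Hölder's inequality then gives
$$\|\varphi\nabla v\|\le C\|\varphi\|_{L^1}^{\vartheta}\|f\|\qquad\text{if }|\varphi|\le a_{\max}.\tag{1}$$
If $b$ is Lipschitz, then $-\Delta v=(f+\nabla b\cdot\nabla v)/b$, and convexity of $D$ gives [11]
$$|v|_{H^2}\le C(1+\|\nabla b\|_\infty)\|f\|.\tag{2}$$

### 2.1. Optimal Control Problem

We minimize, over $u\in L^2(D)$,
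$$J(u)=\tfrac12\mathbb E\|S(g+u)-z_d\|^2+\tfrac\alpha2\|u\|^2 .$$

**Assumption 2.** *We have $\alpha>0$, and $g,z_d$ are bounded measurable functions.*

The gradient is $\nabla J(u)=\alpha u+\mathbb E[p]$, where $y=S(g+u)$ and $p=S(y-z_d)$. The Hessian is $\alpha+\mathbb E[S^2]$, so the minimizer $u^*$ satisfies
$$\alpha\|u-u^*\|\le\|\nabla J(u)\|\le C\|u-u^*\|.\tag{3}$$
From $J(u^*)\le J(0)$ and $\alpha u^*=-\mathbb E[p]$ we get $\|u^*\|_{H^1}\le C$.

### 2.2. Cost model

Each of the following costs one unit:

- drawing an independent $\omega$ or a uniform random number;
- evaluating $g(x)$, $z_d(x)$, or $a(x,\omega)$ for an $\omega$ already drawn;
- an elementary operation on real numbers, including square root and integer part.

A *candidate* is a function $u$ together with a positive probability density $w$ on $D$ such that
$$|u|\le\beta\sqrt w .\tag{4}$$
We require that $u$ and $w$ can be evaluated, and $w$ sampled, at unit cost. Any bounded function qualifies, with $w=1$. Piecewise polynomials are treated in Section 7.

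Constants $c,C$ depend only on $D$, the initial mesh, the polynomial degree, $\alpha,\beta,a_{\min},a_{\max}$ and bounds for $g,z_d$. They never depend on the law of $a$, and the algorithms may use them. Throughout, $tol$ is smaller than such a constant, and $0<\delta<1$.

Extend $a$ by $a_{\min}$ outside $D$, and put
$$\mu(t)=\sup_{|\zeta|_\infty\le t}\mathbb E\int_D|a(x+\zeta,\omega)-a(x,\omega)|\,dx .\tag{5}$$
Continuity of translations in $L^1$ and dominated convergence show that $\mu(t)\to0$ as $t\to0$, for every law. We may therefore define
$$L_*=\min\{L\in\mathbb N:\ L\ge\log tol^{-1},\ \mu(2^{-L})\le tol^{2/\vartheta}\},\qquad \Lambda=L_*^{\,C\log\log tol^{-1}} .\tag{6}$$
The algorithms know neither $\mu$ nor $L_*$.

## 3. Finite Element approximation in physical space

Let $\mathcal T_j$ be the $j$-th uniform (Freudenthal) refinement of a fixed triangulation of $D$. Let $Y^h\subset H_0^1(D)$ be the piecewise linear space on $\mathcal T_L$, where $h=2^{-L}$. Let $S^h$ be the corresponding Galerkin solution operator.

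Denote by $\mathcal N$ the disjoint union of the sets of interior nodes of $\mathcal T_0,\dots,\mathcal T_L$. An index $\lambda\in\mathcal N$ has a level $|\lambda|$, a position $x_\lambda$, and a hat function $\phi_\lambda$ with support $D_\lambda$. These objects are never stored. Because of the lattice structure, locating a point or finding a neighboring node costs at most $L^C$.

Set $\psi_\lambda=2^{|\lambda|(n/2-1)}\phi_\lambda$ and $\Psi\mathbf c=\sum_\lambda \mathbf c_\lambda\psi_\lambda$. The BPX norm equivalence [20, 22] states that, uniformly in $L$,
$$\|\nabla v\|\simeq\min\{|\mathbf c|:\Psi \mathbf c=v\},\qquad v\in Y^h.$$
Hence the matrix $A=(\int_D a\nabla\psi_\lambda\cdot\nabla\psi_{\lambda'})$ vanishes on $\ker\Psi$ and has spectrum in $[c,C]$ on $(\ker\Psi)^\perp$.

For a small constant $\theta$, the matrix $T=I-\theta A$ satisfies $0\le T\le I$. On $(\ker\Psi)^\perp$, which is the range of $\Psi^*$, its norm is at most a constant $q<1$. Thus $S^h=\theta\Psi\sum_{t\ge0}T^t\Psi^*$.

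Fix $k=\lceil C\log tol^{-1}\rceil$ with $q^k+2^{-k/2}\le tol^2$. We always take $L\ge k$, and we define
$$G=\theta\sum_{t<k}T^t,\qquad S^L=\Psi G\Psi^*.$$
Then
$$\|\nabla(S^h-S^L)f\|\le C\,tol^2\|f\|.\tag{7}$$

Let $\zeta$ be uniform on $[-\sqrt h,\sqrt h]^n$ and independent of $\omega$. Put $d(x)=a(x+\zeta,\omega)-a(x,\omega)$. The next lemma uses a coefficient perturbation argument in the manner of [7].

**Lemma 1.** *For every $\omega$ and $f\in L^2(D)$, the quantity $e(f)=(\mathbb E_\zeta\|d\,\nabla S^Lf\|^2)^{1/2}$ satisfies*
$$\|\nabla(S-S^L)f\|\le Ce(f)+C\,tol^2\|f\|,\qquad e(f)\le C\big((\mathbb E_\zeta\|d\|_{L^1})^\vartheta+tol^2\big)\|f\| .$$

*Proof.* The coefficient $b=\mathbb E_\zeta\, a(\cdot+\zeta)$ takes values in $[a_{\min},a_{\max}]$. It satisfies $\|\nabla b\|_\infty\le Ch^{-1/2}$ and $|a-b|^2\le\mathbb E_\zeta d^2$.

Let $y,y^h$ be the exact and Galerkin solutions for $a$ with right-hand side $f$, and let $v,v^h$ be those for $b$. By (2) and Céa's lemma, $\|\nabla(v-v^h)\|\le C\sqrt h\|f\|$. Subtracting weak formulations gives
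$$\|\nabla(y-v)\|\le C\|(a-b)\nabla v\|,$$
$$\|\nabla(y^h-v^h)\|\le C\min\{\|(a-b)\nabla y^h\|,\ \|(a-b)\nabla v^h\|\}.$$

The first entry of the minimum bounds $\|\nabla(y^h-v)\|$ by $C\|(a-b)\nabla y^h\|+C\sqrt h\|f\|$. The same bound then follows for $\|\nabla(y-v)\|$. Together with (7) and $\sqrt h\le tol^2$, this proves the first claim.

By (1) and Jensen's inequality,
$$\|(a-b)\nabla v\|\le(\mathbb E_\zeta\|d\,\nabla v\|^2)^{1/2}\le C(\mathbb E_\zeta\|d\|_{L^1})^\vartheta\|f\|.$$
The second entry of the minimum shows that $\|\nabla(y^h-v)\|$ obeys the same bound, up to $C\sqrt h\|f\|$. The second claim follows from the triangle inequality and (7). □

Let $y^L=S^L(g+u)$ and $p^L=S^L(y^L-z_d)$, and let $J^L$ be $J$ with $S^L$ in place of $S$. We introduce the indicators
$$\eta_0=\|\alpha u+\mathbb E[p^L]\|=\|\nabla J^L(u)\|,\qquad \eta_1^2=\mathbb E\|d\,\nabla y^L\|^2+\mathbb E\|d\,\nabla p^L\|^2 .$$

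**Theorem 1.** *There is a constant $C_0$ such that, for $\|u\|\le\beta$,*
$$\|\nabla J(u)-\nabla J^L(u)\|\le C_0\eta_1+C\,tol^2 .$$
*If $L\ge2L_*$, then $\eta_1\le C\,tol^2$.*

*Proof.* Write $p-p^L=S(S-S^L)(g+u)+(S-S^L)(y^L-z_d)$. Both $g+u$ and $y^L-z_d$ have norm at most $C$ for every $\omega$. Apply Lemma 1 to these two functions and take expectations. For the last statement, Jensen's inequality gives $\eta_1\le C(\mu(2^{-L/2})^\vartheta+tol^2)$. □

A single solve on $\mathcal T_L$ may cost far more than $tol^{-2}$. We therefore evaluate the indicators by sampling.

## 4. Sampling the discrete solution operator

Index spaces $I,I'$ will be finite sets with counting measure, the domain $D$, or products of these with probability spaces. A vector $v\in L^2(I)$ is regarded as an operator from $\mathbb R$, so that $I'$ is a single point.

**Definition 1.** A *sampler* for $B:L^2(I')\to L^2(I)$ is a pair of randomized procedures. The *row procedure* takes $i\in I$, and the *column procedure* takes $j\in I'$. Each either fails or returns a record $(i,j,\rho,s)$ that contains its input, with $\rho>0$ and $s\in\mathbb R$.

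Let $P$ and $Q$ be the laws of the successful row and column outputs, integrated over the input. We require a measure $m$ on records such that
$$P=\rho\,m,\qquad Q=\rho^{-1}m,\qquad\langle\varphi,Bf\rangle=\int\varphi(i)f(j)\,s\,dm .$$
The sampler has *size* $K$ if $(\mathbb E|s|^{2k})^{1/2k}\le K$ for both procedures and every input, where $s=0$ on failure. Its *cost* is a bound for the work of one run.

The integral converges absolutely, by the Cauchy–Schwarz inequality. A row run at $i$ gives the estimator $X_i=(s/\rho)f(j)$, with $X_i=0$ on failure. It satisfies
$$\mathbb EX_i=(Bf)(i)\ \text{ a.e.},\qquad\int\mathbb EX_i^2\,di=\int s^2f(j)^2\,dQ\le K^2\|f\|^2 .\tag{8}$$

**Lemma 2** (Calculus of samplers).

1. *Taking adjoints and restricting the index spaces preserve the size. Multiplication by a bounded function $b$ has a sampler of size $\sup|b|$.*
2. *Under composition, sizes multiply and costs add, up to a constant.*
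3. *Let $B=\sum_\tau B_\tau$, where $B_\tau$ has a sampler of size $K$ on $I_\tau\times I'_\tau$. Suppose that each $i$ lies in at most $N$ sets $I_\tau$, and each $j$ in at most $N$ sets $I'_\tau$. Then $B$ has a sampler of size $NK$. One run lists the relevant $\tau$ and makes at most one call.*
4. *If the vectors $v_\omega\in L^2(I)$ have samplers of size $K$, measurably in $\omega$, then so do $\mathbb E[v_\omega]\in L^2(I)$ and $(v_\omega)_\omega\in L^2(\Gamma\times I)$.*

*Proof.* (1) For the adjoint, exchange the procedures and invert $\rho$. For a restriction, fail outside the smaller index spaces. For multiplication, return $(i,i,1,b(i))$.

(2) Run one procedure after the other, passing on the intermediate index, and return $\rho_1\rho_2$ and $s_1s_2$. Let $Q^1_j$ be the column law of the left factor and $P^2_j$ the row law of the right factor, at the intermediate index $j$. Relative to $\int Q^1_j\otimes P^2_j\,dj$, the pair of records has density $\rho_1^2$ in the row direction and $\rho_2^{-2}$ in the column direction. So we take $m$ with density $\rho_1/\rho_2$. The representation of the product follows from (8), and the size bound follows by conditioning.

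(3) Choose one of $N$ slots uniformly, and fail if it holds no $\tau$. Otherwise call that sampler and multiply $s$ by $N$. Then $m=N^{-1}\sum_\tau m_\tau$, with the rescaled $s$.

(4) For the mean, both procedures first draw $\omega$. For the family, the column procedure draws $\omega$ and appends it to the index, while the row procedure reads it from its input. □

A candidate has a sampler of size $\beta$. The column procedure draws $x$ from $w$, and both procedures return $\rho=w(x)^{-1/2}$ and $s=u(x)w(x)^{-1/2}$.

The operator $\Psi$ has a sampler of size $C\sqrt L$. Put $N_L=(n+1)(L+1)$. Given $x$, choose uniformly a level and a vertex $\lambda$ of the simplex of that level containing $x$, and fail at boundary vertices. Given $\lambda$, choose $x$ uniformly in $D_\lambda$. In both cases return
$$\rho=(|D_\lambda|/N_L)^{1/2},\qquad s=(N_L|D_\lambda|)^{1/2}\psi_\lambda(x).$$
The same works for each derivative $\partial_l\Psi$, since $|\nabla\psi_\lambda|\le C|D_\lambda|^{-1/2}$. Thus $A=\sum_l(\partial_l\Psi)^*a\,\partial_l\Psi$ and $T$ have samplers of size $CL$ and cost $L^C$.

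Repeated composition would give $T^k$ the size $(CL)^k$. The next lemma prevents this growth.

**Lemma 3** (Reduction of the size). *Let $I$ be finite, and let $v\in L^2(I)$ with $\|v\|\le1$ have a sampler of size $K\ge1$. Then $v$ has a sampler of size $2$ whose cost is larger by a factor of at most $Ck^2K^8$.*

*Proof.* Let $R=\lceil CkK^4\rceil$. A *bundle at $i$* consists of $R$ independent row runs at $i$. Let $P^R$ be its law, integrated over $i$. Let $V$ and $Y$ be the averages of $s/\rho$ and $\rho^{-2}$ over the bundle, with failures counted as zero.

A *drawn bundle* is obtained as follows. Make one column run and place its record at a uniformly chosen position. Fill the other positions by row runs at the same $i$. If the column run fails, the bundle is void. Since $Q=\rho^{-2}P$, the law $\bar Q$ of a drawn bundle equals $YP^R$ on nonvoid bundles.

Give a bundle the weight $\gamma=V^2/Y$, or $\gamma=0$ if it is void or $V=0$. By the Cauchy–Schwarz inequality, $\gamma$ is at most the average of $s^2$. Hence $\|\gamma\|_{L^k}\le K^2$ for both kinds of bundle. By (8),
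$$Z:=\int\gamma\,d\bar Q=\int V^2\,dP^R\le\|v\|^2+K^2/R\le2 .$$

The new column procedure draws $R$ bundles and selects one with probability proportional to its weight. It fails if all weights vanish. The new row procedure selects a fresh bundle at $i$, fails if $V=0$, and adds $R-1$ drawn bundles. In both cases, let $\hat Z$ be the average of the $R$ weights. Return the index of the selected bundle and
$$\rho'=\hat Z^{1/2}/|V|,\qquad s'=\operatorname{sign}(V)\,\hat Z^{1/2}.$$

On $\{V\ne0\}$, the selected bundle and the list of the others have joint law $P^R\otimes\bar Q^{R-1}$ in the row direction. In the column direction their law is
$$\frac{\gamma}{\hat Z}\,\bar Q\otimes\bar Q^{R-1}=\frac{V^2}{\hat Z}\,P^R\otimes\bar Q^{R-1}.$$
Thus $Q'=\rho'^{-2}P'$. Moreover, $s'/\rho'=V$ has mean $v(i)$ in a row run, so this is a sampler for $v$.

Finally, the Marcinkiewicz–Zygmund inequality states that $\|\sum_t\xi_t\|_{L^k}^2\le Ck\sum_t\|\xi_t\|_{L^k}^2$ for independent centered variables. In both directions it gives
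$$\|\hat Z\|_{L^k}\le Z+CK^2\sqrt{k/R}+K^2/R\le4. \qquad\square$$

**Theorem 2.** *For every $\omega$, the matrix $G$ has a sampler of size $L^C$ and cost $L^{C\log k}$.*

*Proof.* Order $\mathcal N$ linearly, with coarser levels first. Let $T_\nu$ be $T$ with all rows and columns before $\nu$ set to zero. We interpret $T_\nu^0$ as the coordinate projection onto $\{\lambda\ge\nu\}$. Define $T_{\nu+}$ in the same way, using $\{\lambda>\nu\}$. With $e_\nu$ the coordinate vector, put
$$\mathbf x_{\nu,0}=e_\nu,\qquad \mathbf x_{\nu,\tau}=T_{\nu+}^{\tau-1}Te_\nu\quad(\tau\ge1),\qquad \mathbf y_{\nu,\tau}=T_\nu^\tau e_\nu .$$
All these vectors have norm at most one.

An entry of $T_\kappa^t$ is a sum over walks of length $t$ in $\{\lambda\ge\kappa\}$. Group the walks by their least vertex $\nu$ and the first time $\tau$ at which they visit it. This gives
$$T_\kappa^t=\sum_{\nu\ge\kappa}\sum_{\tau=0}^t\mathbf x_{\nu,\tau}\,\mathbf y_{\nu,t-\tau}^{\top}.\tag{9}$$

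A step between indices $\ge\nu$ moves the position by at most $C2^{-|\nu|}$. So for $t\le k$, the vectors in (9) are supported in
$$\mathcal C_\nu=\{\lambda\ge\nu:\ |x_\lambda-x_\nu|\le Ck2^{-|\nu|}\}.$$
A given $\lambda$ belongs to at most $Ck^n$ of these sets per level. As $k\le L$, it is involved in at most $N=CL^{n+2}$ terms of (9). These terms can be listed with work $L^C$.

Put $K=4N$. We show by induction on $j$ that all $T_\kappa^t$ with $t\le\min(2^j,k)$ have samplers of size $K$ and cost $L^{C(j+1)}$. The case $j=0$ follows from the sampler for $T$.

For $\tau\le\min(2^{j+1},k)$, each of $\mathbf x_{\nu,\tau}$ and $\mathbf y_{\nu,\tau}$ is a column of a product of at most three matrices covered by the induction hypothesis. It therefore has a sampler on $\mathcal C_\nu$ of size $K^3$. Lemma 3 reduces the size to $2$ and multiplies the cost by $L^C$, with $C$ independent of $j$. Each term of (9) then has size $4$, and Lemma 2(3) completes the induction.

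The procedures are recursive and require no precomputation. Taking $j=\lceil\log_2k\rceil$ and summing over $t<k$ proves the theorem. □

By Lemma 2, for any candidate $u$ the vectors
$$v_0=\alpha u+\mathbb E[p^L],\qquad v_1=(d\,\partial_ly^L,\ d\,\partial_lp^L)_{l\le n}\tag{10}$$
have samplers of size $L^C$ and cost $L^{C\log k}$. The index of $v_1$ consists of $(\omega,\zeta,x)$ and the component. Their norms are $\eta_0$ and $\eta_1$.

## 5. A posteriori error estimator

### 5.1. Estimating a norm

The following algorithm applies to a sampler for a vector with $|s|\le M$.

**Algorithm 1: Rejection scheme of depth $t_*$.**

1. Make a column run and return $0$ if it fails. Otherwise keep its index $i$ and set $V_0=s/\rho$. Continue with probability $s^2/M^2$, and return $0$ otherwise.
2. For $t=0,\dots,t_*-1$, let $V'$ be the average of $s/\rho$ over $2^t$ new row runs at $i$, and set $V_{t+1}=(V_t+V')/2$. Continue with probability
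$$\frac{2V_{t+1}^2}{V_t^2+V'^2},$$
and return $0$ otherwise.
3. Return $1$.

The ratio in step 2 is at most one by convexity. Its denominator is positive on every surviving run.

**Theorem 3.** *Let $v\in L^2(I)$ have a sampler of size $K\ge1$, and let $2^{-k}\le\varepsilon\le1$. One can compute $\hat\eta$ with*
$$\mathbb P\big(\|v\|\le\hat\eta\le2\|v\|+5\varepsilon\big)\ge1-\delta,$$
*using in expectation at most $CK^4\varepsilon^{-2}\log(2K/\varepsilon)\log(2/\delta)$ runs and further operations.*

*Proof.* Put $M=2K^2$, and replace $s$ by zero when $|s|>M$. This gives a sampler for a vector $v'$. By the Cauchy–Schwarz and Markov inequalities,
$$|v(i)-v'(i)|^2\le(K/M)^{2k}\,\mathbb EX_i^2.$$
Hence (8) yields $\|v-v'\|\le K(2K)^{-k}\le\varepsilon$. From now on, $X_i$ refers to the truncated sampler.

Let $R=2^{t_*}$ be the least power of two with $R\ge M^2/\varepsilon^2$. Let $\pi_{t,i}$ be the law of an average of $2^t$ independent copies of $X_i$. We claim that, on the event that $V_t$ has been accepted, the pair $(i,V_t)$ has law
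$$M^{-2}V^2\,\pi_{t,i}(dV)\,di.\tag{11}$$

For $t=0$ this is the identity $s^2Q=(s/\rho)^2P$. For the induction step, let $V,V'$ be independent with law $\pi_{t,i}$, and let $\bar V=(V+V')/2$. Exchanging $V$ and $V'$ shows that, for $\varphi\ge0$,
$$\mathbb E\Big[V^2\frac{2\bar V^2}{V^2+V'^2}\varphi(i,\bar V)\Big]=\mathbb E\Big[\frac{V^2+V'^2}{2}\,\frac{2\bar V^2}{V^2+V'^2}\varphi(i,\bar V)\Big]=\mathbb E\big[\bar V^2\varphi(i,\bar V)\big],$$
where $0/0=0$. This proves (11).

The probability that $V_t$ is accepted is therefore exactly
$$q_t=\frac{\|v'\|^2+2^{-t}\sigma^2}{M^2},\qquad\sigma^2=\int\operatorname{Var}X_i\,di\le M^2 .$$
The expected number of runs in Algorithm 1 is
$$1+\sum_{t<t_*}2^tq_t\le1+t_*+Rq_{t_*}.$$

Change each output $0$ to $1$ independently with probability $1/R$. The resulting success probability $\bar q$ satisfies
$$\bar q\ge\max(q_{t_*},1/R),\qquad\|v'\|^2\le M^2\bar q\le\|v'\|^2+2\varepsilon^2 .$$
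Repeat the experiment until $b=\lceil C\log(2/\delta)\rceil$ successes have occurred, and let $F$ be the number of trials. By Wald's identity, the expected number of runs is at most
$$(b/\bar q)(1+t_*+Rq_{t_*})\le bR(t_*+2).$$

Binomial Chernoff bounds give $\frac23\bar q\le b/F\le\frac32\bar q$ with probability at least $1-\delta$. On this event, $\hat\eta=M\sqrt{3b/(2F)}+\varepsilon$ satisfies
$$\|v\|\le\|v'\|+\varepsilon\le\hat\eta\le\tfrac32(\|v'\|+\sqrt2\varepsilon)+\varepsilon\le2\|v\|+5\varepsilon. \qquad\square$$

### 5.2. Certifying a control

Fix $\varepsilon=\min(1,\alpha)\,tol/(36C_0+16)$. Apply Theorem 3 to both vectors in (10), with failure probability $\delta/2$ each, and call the results $\hat\eta_0,\hat\eta_1$. Define
$$\eta(u,L,\delta)=\hat\eta_0+C_0\hat\eta_1+\varepsilon .$$
The expected work is at most $L^{C\log k}tol^{-2}\log(2/\delta)$.

**Lemma 4.** *With probability at least $1-\delta$, the following three statements hold.*

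1. *$\|\nabla J(u)\|\le\eta(u,L,\delta)$.*
2. *If $\hat\eta_1\le6\varepsilon$, then $\eta(u,L,\delta)\le2\|\nabla J(u)\|+\frac12\min(1,\alpha)\,tol$.*
3. *If $L\ge2L_*$, then $\hat\eta_1\le6\varepsilon$.*

*Proof.* Suppose that both norm estimates are accurate. The terms $C\,tol^2$ in Theorem 1 are at most $\varepsilon/2$, which gives (1) and (3). Theorem 1 also gives $\eta_0\le\|\nabla J(u)\|+C_0\hat\eta_1+\varepsilon$. Hence $\eta\le2\|\nabla J(u)\|+3C_0\hat\eta_1+8\varepsilon$, and (2) follows. □

**Algorithm 2: Error estimator.** For $t=1,2,\dots$, compute $\eta(u,2^{t-1}k,2^{-kt}\delta)$. Return this value as soon as $\hat\eta_1\le6\varepsilon$.

**Theorem 4.** *Let Assumptions 1 and 2 hold, and let $u$ be a candidate. For every law of $a$, Algorithm 2 stops almost surely. With probability at least $1-\delta$, its output satisfies*
$$\alpha\|u-u^*\|\le\|\nabla J(u)\|\le\eta\le2\|\nabla J(u)\|+tol\le C\|u-u^*\|+tol .$$
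*Its expected work is at most $\Lambda\,tol^{-2}\log(2/\delta)$.*

*Proof.* The failure probabilities sum to at most $\delta$, so the inequalities follow from Lemma 4 and (3).

Let $t_0$ be the first round with $L\ge2L_*$. In that round $L\le CL_*$, so the rounds up to $t_0$ obey the work bound. By Lemma 4(3), round $t_0+j$ is reached with probability at most $2^{-kj}$. The bound on the work of a round grows by a factor of at most $k^C\le2^{k-1}$ from one round to the next. The remaining rounds therefore contribute a convergent geometric series. □

## 6. Stochastic Gradient with fixed mesh sizes

We give the control its own mesh, of size $H=2^{-\ell}$ with $\ell\le k$. Fix $r\ge1$. Let $U_\ell$ consist of the possibly discontinuous piecewise polynomials of degree at most $r$ on $\mathcal T_\ell$, and let $\Pi_\ell$ be the $L^2$ projection onto $U_\ell$. Let $\bar u$ minimize $J^L$ over $U_\ell$. Comparison with $J^L(0)$ gives $\|\bar u\|\le\beta_0$ for a constant $\beta_0$.

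We have $p^L=\Psi\mathbf c$, where
$$\mathbf c=G\Psi^*S^L(g+u)-G\Psi^*z_d.$$
For each $\omega$, Theorem 2 and (8) provide unbiased estimators $\hat{\mathbf c}_\lambda$ with
$$\sum_\lambda\mathbb E\,\hat{\mathbf c}_\lambda^2\le L^C(1+\|u\|^2).$$
Each uses at most one point value of $u$.

Put $b_j=4^{-j}2^{n\min(j,\ell)}$ and $\Xi=\sum_{j\le L}b_j\le C(\ell+1)H^{2-n}$. Draw a level $j$ with probability $b_j/\Xi$, a uniform point of $D$, and a uniform vertex of the simplex of $\mathcal T_j$ containing that point. An interior node $\lambda$ is obtained with probability
$$\pi_\lambda=\frac{b_{|\lambda|}|D_\lambda|}{(n+1)\Xi}.$$
With an independent $\omega$, set $\hat p(u)=\pi_\lambda^{-1}\hat{\mathbf c}_\lambda\Pi_\ell\psi_\lambda$. At a boundary vertex, set $\hat p(u)=0$. The SG iteration uses fresh randomness at each step and reads
$$u_{j+1}=u_j-\tau_j\big(\alpha u_j+\hat p(u_j)\big),\qquad\tau_j=\frac{2}{\alpha(j+j_0)},\qquad u_0=0.\tag{12}$$

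**Theorem 5.** *For a suitable $j_0\le L^CH^{2-n}$ and all $j\ge1$,*
$$\mathbb E\|u_j-\bar u\|^2\le L^CH^{2-n}/j .$$
*After an initialization of cost $CH^{-n}$, each step costs at most $L^{C\log k}$. If $L\ge2L_*$, then*
$$\|\bar u-u^*\|\le C\|u^*-\Pi_\ell u^*\|+C\,tol^2.$$

*Proof.* We have $\|\psi_\lambda\|^2\le C4^{-|\lambda|}$ and $\|\Pi_\ell\psi_\lambda\|^2\le CH^{-n}\|\psi_\lambda\|_{L^1}^2$. Together these give $\|\Pi_\ell\psi_\lambda\|^2\le C\Xi\pi_\lambda$. Therefore the search direction in (12) has conditional mean $\Pi_\ell\nabla J^L(u_j)$. Its conditional second moment is at most $\Theta(1+\|u_j-\bar u\|^2)$, where $\Theta=L^CH^{2-n}$.

Take $j_0=\lceil4\Theta/\alpha^2\rceil+4$, and write $t=j+j_0$ and $E_j=\mathbb E\|u_j-\bar u\|^2$. Strong convexity gives
$$E_{j+1}\le(1-2\alpha\tau_j+\Theta\tau_j^2)E_j+\Theta\tau_j^2\le(1-2/t)E_j+j_0/t^2 .$$
Since $(t-1)/t^2\le1/(t+1)$, induction yields $E_j\le(1+\beta_0^2)j_0/t$.

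Store $u_j$ as a scalar times the sum of two parts: a combination of the $\psi_\lambda$ with $|\lambda|\le\ell$, and a piecewise polynomial on $\mathcal T_\ell$. If $|\lambda|\le\ell$, then $\Pi_\ell\psi_\lambda=\psi_\lambda$. Otherwise $\Pi_\ell\psi_\lambda$ is supported on a bounded number of simplices. A step thus changes the scalar and a bounded number of entries. A point evaluation costs at most $L^C$.

Finally, strong convexity on $U_\ell$ gives
$$\alpha\|\bar u-\Pi_\ell u^*\|\le\|\nabla J^L(\Pi_\ell u^*)\|\le\|\nabla J^L(u^*)\|+C\|u^*-\Pi_\ell u^*\|.$$
If $L\ge2L_*$, Theorem 1 bounds $\|\nabla J^L(u^*)\|$ by $C\,tol^2$. □

## 7. Stochastic Gradient with self-controlled mesh sizes

For a sufficiently small constant $c_0$, let $\ell_*$ be the least level with
$$\|u^*-\Pi_{\ell_*}u^*\|\le c_0\,tol,\qquad\text{and put }H_*=2^{-\ell_*}.$$
Since $\|u^*\|_{H^1}\le C$, we have $\ell_*\le\ell_{\max}:=\lceil\log_2(C/tol)\rceil\le k$.

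An *attempt* with parameters $(\ell,L,\delta')$, where $\ell\le\ell_{\max}$, consists of three steps.

1. Run (12) until the bound in Theorem 5 is at most $(c_0\,tol)^2$.
2. Write the iterate as a piecewise polynomial and project it onto the ball $\|u\|\le\beta_0$. This does not increase its distance to $\bar u$.
3. Accept the result $u$ if $\eta(u,L,\delta')\le\alpha\,tol$.

For step 3, let $w$ be the density that is proportional, on each simplex, to one plus the mean of $u^2$ there. Equivalence of norms on polynomials gives (4) with a constant $\beta$. Building $w$ costs $CH^{-n}$. Sampling and evaluation cost at most $L^C$, which does not affect the bounds of Section 5.

Since $H\ge c\,tol$, we have $H^{-n}\le C\,tol^{-2}H^{2-n}$. The expected work of an attempt is therefore at most
$$\mathrm{price}(\ell,L)\,tol^{-2}\log(2/\delta'),\qquad\mathrm{price}(\ell,L)=2^{(n-2)\ell}L^{C\log k}.$$

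**Algorithm 3: Self-controlling Stochastic Gradient method.** For $i=1,2,\dots$, set $\delta_i=\delta/(16(k+1)i^3)$. Make one independent attempt $(\ell,L,\delta_i)$ for each $\ell\le\ell_{\max}$ and $L\in\{k,2k,4k,\dots\}$ with $\mathrm{price}(\ell,L)\le2^i$. Return the first accepted control $\hat u$.

**Theorem 6.** *Let Assumptions 1 and 2 hold. For every law of $a$, Algorithm 3 stops almost surely, and*
$$\mathbb P(\|\hat u-u^*\|\le tol)\ge1-\delta .$$
*Its expected work is at most $\Lambda\,tol^{-2}H_*^{2-n}\log(2/\delta)$.*

*Proof.* Stage $i$ contains at most $(k+1)i$ attempts. So, with probability at least $1-\delta$, Lemma 4(1) holds in all attempts. By (3), an accepted control then has error at most $tol$.

Let $L^\sharp\le CL_*$ be the first of $k,2k,4k,\dots$ that is at least $2L_*$. In an attempt with $(\ell_*,L^\sharp)$, Theorem 5 gives $\mathbb E\|u-u^*\|^2\le C(c_0\,tol)^2$. For small $c_0$, Markov's inequality and (3) give $\|\nabla J(u)\|\le\alpha\,tol/4$ with probability at least $7/8$. By Lemma 4(2) and (3), the attempt is accepted with probability at least $3/4$.

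Let $i_*$ be the first stage that contains this pair. Stage $i_*+j$ is reached with probability at most $4^{-j}$. Stage $i$ has expected work at most $(k+1)\,i\,2^i\,tol^{-2}\log(2/\delta_i)$. Summing over $i$ and using $2^{i_*}\le2\,\mathrm{price}(\ell_*,L^\sharp)$ proves the bound, because powers of $k$ and $i_*$ are absorbed in $\Lambda$. □

**Corollary 1.** *Suppose in addition that $\mu(t)\le Mt^s$ for $t\le1$, with some $M,s>0$. For fixed $\delta$, the following hold as $tol\to0$.*

1. *Algorithm 2 has expected work at most $tol^{-2-o(1)}$, for every fixed $n\ge2$.*
2. *If $u^*\in H^\sigma(D)$ with $1\le\sigma\le r+1$, Algorithm 3 has expected work at most $tol^{-2-(n-2)/\sigma-o(1)}$. The value $\sigma=1$ is always admissible.*

*Neither algorithm uses $M$, $s$ or $\sigma$.*

*Proof.* Here $L_*=O(\log tol^{-1})$, so $\Lambda=\exp(O((\log\log tol^{-1})^2))$. The Bramble–Hilbert lemma gives $H_*^{-1}=O(tol^{-1/\sigma})$. □

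**Remark 1.** The hypothesis covers Hölder fields of any order with integrable Hölder norm. It also covers fields of finite mean total variation, such as random inclusions of finite mean perimeter. If $\mu(t)\le(t/t_0)^s$, the microscale $t_0$ enters $L_*$ only through $\log(1/t_0)$.

**Remark 2.** For Lipschitz coefficients and $n\le3$, the multilevel method of [16] has a better work bound than Algorithm 3. Theorem 4 can be used to certify its output, and the certificate remains valid if the regularity assumption is false.

## 8. Lower bounds

Let $D=(0,1)^n$, $\alpha=1$, $g=0$ and $[a_{\min},a_{\max}]=[1,2]$. Let $z_d$ be the normalized first Dirichlet eigenfunction of the Laplacian. We allow arbitrary adaptive randomized algorithms in the cost model of Section 2.2. The proofs use standard testing and bump function arguments [21, 19].

**Theorem 7.** *Fix $\delta=1/8$.*

1. *An algorithm with the accuracy guarantee of Theorem 4 or of Theorem 6 draws, in expectation, at least $c\,tol^{-2}$ samples for some input with spatially constant $a$.*
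2. *An algorithm with the accuracy guarantee of Theorem 6 makes, in expectation, at least $c\,tol^{-n}$ evaluations of some deterministic $a$ with $\|\nabla a\|_\infty\le C/tol$.*

*For all these inputs, $L_*\le C\log tol^{-1}$ and hence $\Lambda=tol^{-o(1)}$.*

*Proof.* (1) Let $a=2$ with probability $\frac12+t$, and $a=1$ otherwise. With $\lambda=n\pi^2$, the optimal control is
$$u_t^*=\frac{\lambda(\frac34-\frac t2)}{\lambda^2+\frac58-\frac{3t}4}\,z_d .$$
Thus $\|u_t^*-u_0^*\|\ge ct$. Choose $t=C\,tol$ so that this distance exceeds $2\,tol$.

A solver distinguishes the two laws with error probabilities at most $1/8$. So does an estimator applied to the candidate $u_0^*$. One sample has relative entropy $O(t^2)$, so Wald's lower bound for sequential tests [21] requires $c\,t^{-2}$ samples in expectation.

(2) For $a=3/2$, the optimal adjoint $p_0$ is a nonzero multiple of $z_d$. Fix a cube on which $\partial_1p_0$ has one sign and is bounded away from zero. Place in it $N\simeq H^{-n}$ disjoint cubes $Q$ of side $H$, with centers $x_Q$.

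Let $\chi\ne0$ be a smooth radial function supported in the ball of radius $1/2$, with $|\nabla\chi|\le1$. For $\sigma\in\{\pm1\}^N$ and a small constant $\kappa$, put
$$a_\sigma=\tfrac32+\kappa\sum_Q\sigma_Q(\partial_1\chi)\big((x-x_Q)/H\big).$$
Let $y_\sigma$, $p_\sigma$ and $u_\sigma=-p_\sigma$ be the optimal state, adjoint and control. The solution operator depends Lipschitz continuously on $a\in L^\infty$, so $\|\nabla(p_\sigma-p_0)\|\le C\kappa$.

Suppose that $\sigma$ and $\sigma'$ differ in at least $N/8$ places. Test both adjoint equations with
$$v=H\sum_Q(\sigma_Q-\sigma_Q')\,\chi\big((x-x_Q)/H\big).$$
Subtracting and integrating by parts, we obtain
$$\int_D(a_\sigma-a_{\sigma'})\nabla p_{\sigma'}\cdot\nabla v=\langle p_\sigma-p_{\sigma'},\operatorname{div}(a_\sigma\nabla v)\rangle+\langle y_\sigma-y_{\sigma'},v\rangle .$$

The right side has modulus at most $CH^{-1}\|u_\sigma-u_{\sigma'}\|+CH$. On the left, replace $\nabla p_{\sigma'}$ on each $Q$ by $\nabla p_0(x_Q)$, with total error at most $C\kappa^2+CH$. Since $\int\partial_1\chi\,\partial_l\chi=0$ for $l\ne1$, what remains has modulus at least $c\kappa$. For small fixed $\kappa$ and small $H$, it follows that $\|u_\sigma-u_{\sigma'}\|\ge c'H$.

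Take $H=3\,tol/c'$. Any output is then $tol$-accurate only for a set of sign vectors of Hamming diameter less than $N/8$.

Let $\sigma$ be uniform, and suppose that the expected number of evaluations is at most $N/8$. With probability at least $3/4$, at most $N/2$ cubes are visited. Given the observations, the other signs are independent and fair. By Hoeffding's inequality, the output is then accurate with conditional probability at most $e^{-cN}$. The overall success probability is at most $\frac14+e^{-cN}<\frac78$, a contradiction.

In both parts $\mu(t)\le Ct/tol$, which gives the last statement. □

## 9. Conclusions

For the OCP of [15] with bounded data, we have constructed an error estimator and a self-controlling SG method whose accuracy guarantees require no regularity of the uniformly elliptic coefficient. Up to the factor $\Lambda$, certification has worst-case complexity $tol^{-2}$ in every fixed dimension, whereas computing the control has worst-case complexity $tol^{-n}$. The algorithm improves on the latter bound when $n\ge3$ and the optimal control is smoother than $H^1$.

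These are asymptotic results. The constants in Theorem 2 are large, and we make no claim of practical efficiency. We have not proved that $\Lambda$ is optimal, nor that the exponent in Corollary 1(2) is optimal for $n\ge3$ and $\sigma>1$.
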